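\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\id}{\mathbf{1}}

\begin{document}

\title{R\'enyi mutual information: A short proof of the thermal area laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Gibbs states of bounded local interactions, the maximal R\'enyi mutual information obeys an area law in one dimension, at high temperature in any dimension, and for commuting Hamiltonians. For classical Hamiltonians and R\'enyi orders up to two, there is also a bound that does not depend on the temperature. These results are due to Scalet, Alhambra, Styliaris and Cirac. We give a short proof of all four, with the same or better constants and without importing any locality estimate. The one-dimensional and high-temperature cases come from a single induction, which compares an operator power series with an explicit scalar function and involves no counting of clusters or paths. For a chain cut in two, with interaction strength $J$ and terms acting within $l$ consecutive sites, it gives the bound $8(e^{2\beta J(l-1)}-1)$ at every inverse temperature $\beta$.
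\end{abstract}

\section{Introduction}

In thermal equilibrium, local interactions limit how strongly a region can be correlated with its surroundings. The standard expression of this fact is the \emph{area law} of Wolf, Verstraete, Hastings and Cirac \cite{wolf}: the mutual information between a region $A$ and its complement $B$ is at most proportional to the size of the boundary.

Scalet, Alhambra, Styliaris and Cirac \cite{scalet} established area laws for a larger quantity, the \emph{maximal R\'enyi mutual information}
\begin{equation}\label{eq:Imax}
I_\infty(A:B)=\log\inf\{\lambda:\rho_{AB}\le\lambda\,\rho_A\otimes\rho_B\}.
\end{equation}
Their main result covers commuting Hamiltonians, chains and high temperatures, and includes a temperature-independent bound for classical systems at R\'enyi orders $\alpha\le2$. The quantum part of their proof passes through geometric R\'enyi divergences to arrive at the norm of an \emph{expansional} $e^{tH}e^{-tH_0}$, where $H_0$ is the Hamiltonian without the terms that cross the boundary. A Dyson series reduces this norm to the imaginary-time evolution of local operators. That evolution is controlled by two separate inputs: a nested-commutator estimate of the kind going back to Ruelle \cite{ruelle} at high temperature, and Araki's theorem \cite{araki}, in the form of P\'erez-Garc\'ia and P\'erez-Hern\'andez \cite{pgph}, in one dimension. These tools are reviewed in \cite{alhambra}.

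Most of the difficulty lies in the one-dimensional input. The proofs closest to ours sort nested commutators according to the steps at which their support grows, and then count them. This is done with binomial estimates in \cite{bouch,pgph}, and exactly, with Stirling numbers, by Avdoshkin and Dymarsky for nearest-neighbor chains \cite{avdoshkin}. Bakshi, Liu, Moitra and Tang \cite{blmt} avoid the Dyson series by using a recurrence for the Taylor coefficients of the expansional itself. Bakshi, Choi and Pilatowsky-Cameo \cite{bcp} combine that recurrence with a count of growing sequences of intervals. For qubit chains they obtain a norm bound that is doubly exponential in $\beta$.

Here we start from the same recurrence and remove the counting. We record only what \emph{one} step does to an operator of a given support size. This defines a system of scalar differential equations, and any solution with initial values one majorizes the expansional, in the sense of Cauchy's classical method of majorants. The solution is an iterated exponential on a chain and a power law at high temperature, and each is checked by differentiating once. We then pass from the expansional to $I_\infty$ by taking traces of one operator inequality. Geometric divergences, time-ordered integrals, finite-volume approximations and asymptotic estimates of Taylor coefficients are all unnecessary.

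Table~\ref{table} lists the resulting bounds. On a chain, the bound on $I_\infty$ has one exponential fewer than in \cite{scalet}. This order of growth is what the estimates of \cite{avdoshkin,bcp} would lead one to expect, and our contribution is the argument.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Regime & Ref.~\cite{scalet} & This work\\ \hline
Commuting & $4\beta\|H_I\|$ & same\\
One dimension & $4fe^{f}$, \ $f=4\beta Jl^2e^{1+4\beta Jl}$ & $8(e^{2\beta J(l-1)}-1)$\\
High temperature, $\beta Jk<1$ & $-\frac{4|\partial A|}{k}\log(1-\beta Jk)$ & same\\ \hline
Classical, $\alpha\le2$ & $(|\partial A|+|\partial B|)\log d$ & $|\partial A|\log d$\\ \hline
\end{tabular}
\caption{Upper bounds on $I_\infty(A:B)$ (first three rows) and on $I_\alpha^{\mathbb M}(A:B)$ (last row). The notation and full hypotheses are given in Sections~\ref{sec:def} and~\ref{sec:area}.}
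\label{table}
\end{table}

Section~\ref{sec:def} recalls the correlation measures. Section~\ref{sec:area} states two lemmas and the four area laws. Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Definitions of R\'enyi mutual information}\label{sec:def}

Let $\Lambda\subset\mathbb Z^D$ be a finite set of sites, each carrying the space $\mathbb C^d$, and let $\Lambda=A\sqcup B$. A state $\rho=\rho_{AB}$ has marginals $\rho_A$ and $\rho_B$, and $I_\infty(A:B)$ is given by Eq.~\eqref{eq:Imax}. All norms are operator norms and all logarithms are natural.

For $\alpha\in(0,1)\cup(1,\infty)$, the R\'enyi divergence of two probability distributions is
\begin{equation}
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha}.
\end{equation}
It is nondecreasing in $\alpha$, is at most $\log\max_xP(x)/Q(x)$, and does not increase when a stochastic map is applied to both arguments \cite{vanerven}.

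The \emph{measured} R\'enyi mutual information $I^{\mathbb M}_\alpha(A:B)$ is the supremum of $D_\alpha(P\|Q)$ over all POVMs, where $P$ and $Q$ are the outcome distributions in the states $\rho$ and $\rho_A\otimes\rho_B$. Since $\rho\le\lambda\rho_A\otimes\rho_B$ implies $P\le\lambda Q$, every upper bound on $I_\infty$ is also one on $I^{\mathbb M}_\alpha$.

\section{Thermal area laws}\label{sec:area}

We work in the setting of \cite{scalet}. The Hamiltonian $H=\sum_ih_i$ is a finite sum of Hermitian terms, each with a nonempty support of at most $k$ sites, and
\begin{equation}
\sum_{i:\,x\in\supp(h_i)}\|h_i\|\le J\qquad\text{for every }x\in\Lambda.
\end{equation}
By the \emph{total norm} of a family of operators we mean the sum of their norms. Thus
\begin{equation}\label{eq:J}
\text{the terms whose support meets a set $S$ have total norm at most }J|S|.
\end{equation}

A term is \emph{crossing} if its support meets both $A$ and $B$. Let $H_I$ be the sum of the crossing terms. Let $H_A$ and $H_B$ be the sums of the terms supported in $A$ and in $B$, and put $H_0=H_A+H_B=H-H_I$. The boundary $\partial A$ consists of the sites of $A$ that lie in the support of a crossing term, and $\partial B$ is defined likewise. The state is $\rho=e^{-\beta H}/Z$, with $Z=\Tr[e^{-\beta H}]$ and $0\le\beta<\infty$.

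The first lemma reduces the area law to a bound on the expansional
\begin{equation}
E(t)=e^{tH}e^{-tH_0}.
\end{equation}

\begin{lemma}\label{lem:order}
If $\|E(\beta/2)\|\le M$ and $\|E(-\beta/2)\|\le M$, then $I_\infty(A:B)\le8\log M$.
\end{lemma}

The idea of this reduction comes from \cite{scalet}, and related estimates on partial traces of expansionals appear in \cite{bluhm}. The proof in Appendix~\ref{sec:order} rests on the fact that partial traces preserve the operator order.

If $H$ commutes with $H_0$, then $E(t)=e^{tH_I}$, and we can take $M=e^{\beta\|H_I\|/2}$. This proves the first area law.

\begin{theorem}[Commuting Hamiltonian]\label{thm:comm}
If $[H,H_A+H_B]=0$, then $I_\infty(A:B)\le4\beta\|H_I\|$.
\end{theorem}

For general Hamiltonians, consider the linear map on operators
\begin{equation}\label{eq:L}
LX=HX-XH_0=\sum_{i\text{ crossing}}h_iX+\sum_{i\text{ not crossing}}[h_i,X].
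\end{equation}
Left and right multiplication commute, so $E(t)=e^{tL}\id$. This is the recurrence used in \cite{blmt,bcp}. A commutator in Eq.~\eqref{eq:L} vanishes unless the supports of $h_i$ and $X$ meet. The next lemma turns such information about one application of $L$ into a bound on $E(t)$. The index $m$ will measure the size of the support.

\begin{lemma}\label{lem:maj}
Let $\mathcal X_0,\mathcal X_1,\dots$ be sets of operators with $\id\in\mathcal X_0$, let $a_m,b_m\ge0$, and let $u_0,u_1,\dots$ be holomorphic functions on a disk $|t|<R\le\infty$. Suppose that for every $m\ge0$:
\begin{itemize}
\item[(a)] for each $X\in\mathcal X_m$, the operator $LX$ is a finite sum of elements of $\mathcal X_m$ of total norm at most $a_m\|X\|$ and elements of $\mathcal X_{m+1}$ of total norm at most $b_m\|X\|$;
\item[(b)] $u_m'=a_mu_m+b_mu_{m+1}$ and $u_m(0)=1$.
\end{itemize}
Then $\|E(t)\|\le u_0(|t|)$ for $|t|<R$.
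\end{lemma}

The proof is one induction, given in Appendix~\ref{sec:maj}.

On a chain, only the terms at the two ends of an interval can enlarge it. Hence $a_m$ is proportional to $m$, while $b_m$ is constant, and (b) has an entire solution. This gives an area law at all temperatures (Appendix~\ref{sec:1D}).

\begin{theorem}[One dimension]\label{thm:1D}
Let $\Lambda\subset\mathbb Z$ be an interval, cut into a left part $A$ and a right part $B$. If every $h_i$ is supported within $l$ consecutive sites, then for every $\beta\ge0$,
\begin{equation}\label{eq:1D}
I_\infty(A:B)\le8\left(e^{2\beta J(l-1)}-1\right).
\end{equation}
\end{theorem}

Since $e^x-1\le xe^x$, the right-hand side is at most $16\beta Jl\,e^{2\beta Jl}\le4f$, where $f=4\beta Jl^2e^{1+4\beta Jl}$. In particular, Eq.~\eqref{eq:1D} implies the bound $4fe^f$ of \cite[Theorem 2]{scalet}.

On a general lattice, we allow every term that meets the support to enlarge it. Then $a_m=0$, while $b_m$ grows linearly, and the solution of (b) has a finite radius of convergence (Appendix~\ref{sec:highT}).

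\begin{theorem}[Any dimension at high temperature]\label{thm:highT}
For any $D$ and any bipartition, if $\beta Jk<1$, then
\begin{equation}\label{eq:highT}
I_\infty(A:B)\le-\frac{4|\partial A|}{k}\log(1-\beta Jk).
\end{equation}
\end{theorem}

The classical bound needs neither lemma. As in \cite{wolf,scalet}, it follows from the Markov property. It suffices to treat $\alpha=2$, where the computation takes one line (Appendix~\ref{sec:cl}).

\begin{theorem}[Classical Hamiltonian]\label{thm:cl}
If all $h_i$ are diagonal in the computational basis, then for every $\beta\ge0$ and $\alpha\in(0,1)\cup(1,2]$,
\begin{equation}
I_\alpha^{\mathbb M}(A:B)\le|\partial A|\log d.
\end{equation}
\end{theorem}

\section{Conclusion}

The quantum area laws of \cite{scalet} follow from an operator inequality and a comparison of Taylor coefficients. The geometry enters only through the coefficients $a_m$ and $b_m$. In particular, chains admit all temperatures because the rate $b_m$ at which supports grow stays bounded.

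The argument does not reach low temperatures for general Hamiltonians in $D\ge2$. There the imaginary-time evolution of a local operator can diverge with the volume \cite{bouch}, which is an obstacle to any approach through norms of expansionals. We also do not determine whether the exponential dependence on $\beta$ in Theorem~\ref{thm:1D} is necessary.

\appendix

\section{Technical proofs of main results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:order}}\label{sec:order}

The operator $T=E(-\beta/2)$ and its inverse $T^{-1}=E(\beta/2)^\dagger$ both have norm at most $M$. Hence $T^\dagger T=e^{\beta H_0/2}e^{-\beta H}e^{\beta H_0/2}$ lies between $M^{-2}\id$ and $M^2\id$. Let $\sigma_A$ and $\sigma_B$ be the Gibbs states of $H_A$ and $H_B$, and let $z=\Tr[e^{-\beta H_0}]/Z$. Multiplying on both sides by $e^{-\beta H_0/2}$ and dividing by $Z$ gives
\begin{equation}
zM^{-2}\,\sigma_A\otimes\sigma_B\le\rho\le zM^2\,\sigma_A\otimes\sigma_B .
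\end{equation}
The two partial traces and the full trace of the left inequality give $z\sigma_A\le M^2\rho_A$, $z\sigma_B\le M^2\rho_B$ and $z\le M^2$. The trace of the right inequality gives $z^{-1}\le M^2$. Therefore
\[
\rho\le z^{-1}M^2\,(z\sigma_A)\otimes(z\sigma_B)\le M^8\,\rho_A\otimes\rho_B .
\]
By Eq.~\eqref{eq:Imax}, this is the claim. \qed

\subsection{Proof of Lemma \ref{lem:maj}}\label{sec:maj}

By (b), the derivatives $c_{m,n}=u_m^{(n)}(0)$ satisfy $c_{m,0}=1$ and $c_{m,n+1}=a_mc_{m,n}+b_mc_{m+1,n}$. In particular they are nonnegative. We claim that
\begin{equation}
\|L^nX\|\le c_{m,n}\|X\|\qquad\text{for all }m\ge0\text{ and }X\in\mathcal X_m .
\end{equation}
This is trivial for $n=0$. If it holds for $n$, apply it to each summand of $LX$ in (a) to get
\[
\|L^n(LX)\|\le(a_mc_{m,n}+b_mc_{m+1,n})\|X\|=c_{m,n+1}\|X\|.
\]
Taking $X=\id$, we conclude that $\|E(t)\|=\|e^{tL}\id\|\le\sum_nc_{0,n}|t|^n/n!=u_0(|t|)$. \qed

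\subsection{Proof of Theorem \ref{thm:1D}}\label{sec:1D}

Label the sites so that the cut lies between $0$ and $1$, and put $r=l-1$ and $g=4Jr$. Let $\mathcal X_m$ be the set of operators supported in
\[
S_m=\{x\in\Lambda:-mr<x\le mr\}.
\]
Thus $S_0=\emptyset$, and $\mathcal X_0$ consists of the multiples of $\id$.

Let $X\in\mathcal X_m$. A term $h_i$ contributes to Eq.~\eqref{eq:L} only if it is crossing or meets $S_m$. In both cases its support, which has diameter at most $r$, lies in $S_{m+1}$, and its contribution has norm at most $2\|h_i\|\|X\|$. We split the contributing terms into two groups and apply \eqref{eq:J} to each.
\begin{itemize}
\item Those supported in $S_m$ have total norm at most $2mrJ$. They contribute elements of $\mathcal X_m$.
\item The others meet $S_{m+1}\setminus S_m$, so they have total norm at most $2rJ$. They contribute elements of $\mathcal X_{m+1}$.
\end{itemize}
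Hence (a) holds with $a_m=gm$ and $b_m=g$. The entire functions
\begin{equation}
u_m(t)=\exp\left(gmt+e^{gt}-1\right)
\end{equation}
satisfy (b), because $u_m'=(gm+ge^{gt})u_m=gm\,u_m+g\,u_{m+1}$. Lemmas~\ref{lem:order} and~\ref{lem:maj} give $I_\infty(A:B)\le8\log u_0(\beta/2)$, which is Eq.~\eqref{eq:1D}. \qed

\subsection{Proof of Theorem \ref{thm:highT}}\label{sec:highT}

Let $\mathcal X_m$ be the set of operators supported on at most $mk$ sites. For $X\in\mathcal X_m$, every summand in Eq.~\eqref{eq:L} lies in $\mathcal X_{m+1}$. The crossing terms meet $\partial A$, so by \eqref{eq:J} they have total norm at most $J|\partial A|$. The terms that meet the support of $X$ have total norm at most $Jmk$. Hence (a) holds with $a_m=0$ and $b_m=J|\partial A|+2Jkm$. On the disk $2Jk|t|<1$, the functions
\begin{equation}
u_m(t)=(1-2Jkt)^{-m-|\partial A|/(2k)}
\end{equation}
satisfy $u_m(0)=1$ and $u_m'=b_mu_{m+1}$, which is (b). For $\beta Jk<1$, Lemmas~\ref{lem:order} and~\ref{lem:maj} give $I_\infty(A:B)\le8\log u_0(\beta/2)$, which is Eq.~\eqref{eq:highT}. \qed

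\subsection{Proof of Theorem \ref{thm:cl}}\label{sec:cl}

Let $p(x,y)>0$ be the Gibbs probability of the configuration $x$ on $A$ and $y$ on $B$. A POVM acts on diagonal states as a stochastic map. By the properties recalled in Section~\ref{sec:def}, we thus have $I^{\mathbb M}_\alpha(A:B)\le D_2(p\|p_A\otimes p_B)$ for $\alpha\le2$.

The conditional distribution $p(y|x)\propto e^{-\beta(H_B(y)+H_I(x,y))}$ depends on $x$ only through its restriction $s$ to $\partial A$, and so it equals $p(y|s)$. Summing over the remaining spins of $A$,
\[
e^{D_2(p\|p_A\otimes p_B)}=\sum_{x,y}p(x|y)\,p(y|x)=\sum_{s,y}p(s|y)\,p(y|s)\le\sum_{s,y}p(y|s)=d^{|\partial A|}.
\]
Taking logarithms proves the theorem. \qed

\end{document}
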